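# The Sample Complexity of Popular Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A group-fair classifier is *popular* if a target fraction of the population is selected at least as often as under the conventional classifier it replaces. Estornell, Das, Juba, and Vorobeychik introduced this requirement and gave postprocessing methods that enforce it on a given sample. We determine how well it can be enforced on the population from which the sample is drawn. Our setting has two groups, randomized classifiers, and an objective that includes the $\ell_1$ distance to the fair model. The benchmark is the best postprocessor that preserves the fair model's ranking within each group.

With tolerance $\alpha$ on loss and fairness and tolerance $\varepsilon$ on popularity, the sample complexity is $\Theta(\alpha^{-2}+\alpha^{-1/2}\varepsilon^{-2})$. Popularity therefore slows the optimal rate from $n^{-1/2}$ to exactly $n^{-2/5}$. The lower bound holds for all learners, and a polynomial-time algorithm matches it. We also show that, when the distance term outweighs the error term and some disparity is allowed, the existing $k$-Quantile Lottery Shift cannot beat $n^{-1/3}$, however $k$ and its popularity target are tuned.

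## 1 Introduction

Replacing a deployed classifier by a group-fair one lowers some people's chances of being selected, and those people may resist the change. Estornell et al. (2023) call the new classifier *$\gamma$-popular* if at least a $\gamma$ fraction of individuals are no worse off. They give two ways to postprocess a fair model so that it becomes popular. Direct Outcome Shift (DOS) adjusts the selection probabilities of a known list of individuals. The $k$-Quantile Lottery Shift ($k$-QLS) fits one probability for each group and score quantile at training time, and applies it to new individuals. Both methods impose their constraints on the data at hand.

The people affected by a deployed model are mostly absent from its training set. We ask how much data is needed to make a postprocessor popular among them. For fairness alone, uniform convergence gives the usual $n^{-1/2}$ rate. Popularity compares two probabilities individual by individual, and it has no uniform convergence even over monotone transformations of a single score. It is thus unclear whether it can be learned at all.

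A small example shows the difficulty. Four types of agents have fair scores $0,\frac14,\frac12,\frac34$, each $\frac14$ below their conventional score. Two types make up 26% of the population each, and the other two 24% each. Restoring the two larger types wins 52% approval at an average shift of $0.13$. Any other pair misses a strict majority, while restoring three types costs at least $0.185$. The designer must therefore learn which types are larger. With $2K$ types, one extra type costs about $1/(4K^2)$. So even a designer who may overpay by $\alpha$ must estimate on the order of $\alpha^{-1/2}$ frequencies. We show that this is the worst case.

We prove three results for two groups and the rank-preserving benchmark of Section 2.

1. If the objective puts positive weight on $\ell_1$ distance to the fair model, every learner needs $\Omega(\alpha^{-2}+\alpha^{-1/2}\varepsilon^{-2})$ samples.
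2. A polynomial-time algorithm, *near-miss discounting*, matches this bound without logarithmic factors or assumptions on the score distribution. Its analysis overpays a few agents at several scales and uses their votes to absorb the estimation error.
3. If the distance term outweighs the error term and the allowed disparity is positive, the worst-case error of $k$-QLS is $\Omega(n^{-1/3})$. This holds even when $k$ and the training popularity target are chosen with knowledge of the population.

**Related Work:** The closest work is Estornell et al. (2023), from which we take popularity and both objectives. They evaluate test performance experimentally and give no generalization bounds. Rates of order $n^{-1/2}$, up to logarithms, are known for fair classification and postprocessing (Woodworth et al. 2017; Agarwal et al. 2018; Xian, Yin, and Zhao 2023). Generali Lince et al. (2026) obtain an $n^{-1/3}$ rate for the different problem of counterfactually fair regression.

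Constraints relative to a deployed model, such as churn, are studied by Goh et al. (2016) and Cotter et al. (2019), and general constrained learning by Chamon and Ribeiro (2020). These analyses use uniform convergence, or satisfy constraints on average over a mixture of models. Neither suffices here: uniform convergence fails, and the popularity of a mixture is not the average popularity of its components.

Our lower bound uses the hypercube method of Assouad (1983). Our algorithm draws on chaining and on variance-dependent penalties (Maurer and Pontil 2009). Rounding in the safe direction of a discontinuous payoff is familiar from pricing (Kleinberg and Leighton 2003).

## 2 Preliminaries

A population $P$ is a distribution over features $\mathbf x$, a group $g\in\{0,1\}$, and a label $y\in\{0,1\}$. The given fair and conventional models select an agent with probabilities
$$s=h_F(\mathbf x),\qquad c=h_C(\mathbf x).$$
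A *rule* assigns a selection probability $f(\mathbf x,g)\in[0,1]$. It is *rank-preserving* if $f=f_g(s)$ for nondecreasing functions $f_0,f_1:[0,1]\to[0,1]$. Let $\mathcal R$ be the class of such rules. Popularity, disparity, and loss are
$$\operatorname{pop}(f)=P[c\le f],\qquad \mathcal U(f)=\big|\mathbb E[f\mid A_1]-\mathbb E[f\mid A_0]\big|,$$
$$\mathcal L(f)=(1-w)\,\mathbb E|f-y|+w\,\mathbb E|f-s|.$$

Here $A_g$ is group $g$ for positive rate parity, its positive examples for true positive rate parity, or its negative examples for false positive rate parity. We assume $P(A_g)\ge\pi$ for a fixed $\pi\in(0,\frac14]$.

The weight $w\in(0,1]$ is also fixed. Taking $w=1$ gives the $\ell_1$ objective of DOS, and $w<1$ gives the $\ell_1$-regularized objective of $k$-QLS, after rescaling. Constants may depend on $w$ and $\pi$. A subscript $n$ denotes an empirical quantity.

**Definition 2.1 (Good rule).** *Given targets $\beta,\gamma\in[0,1]$, let*
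$$\mathrm{OPT}=\inf\{\mathcal L(f): f\in\mathcal R,\ \mathcal U(f)\le\beta,\ \operatorname{pop}(f)\ge\gamma\}.$$
*A rule $f$, not necessarily rank-preserving, is $(\alpha,\varepsilon)$-good if*
$$\mathcal L(f)\le \mathrm{OPT}+\alpha,\qquad \mathcal U(f)\le\beta+\alpha,\qquad \operatorname{pop}(f)\ge\gamma-\varepsilon.$$

The benchmark is always feasible, because $f\equiv1$ satisfies both constraints.

**Definition 2.2 (Sample complexity).** *A learner knows $h_F,h_C,\beta,\gamma$, sees i.i.d. samples from $P$, and outputs a rule. Let $n^*(\alpha,\varepsilon)$ be the least sample size at which some learner, possibly randomized, outputs an $(\alpha,\varepsilon)$-good rule with probability at least $2/3$ on every instance.*

We use two standard facts.

**(VC)** For a class of events of VC dimension $d$, a sample of size $O((d+\log(1/\delta))/t^2)$ estimates all their probabilities within $t$, with probability $1-\delta$ (Talagrand 1994).

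**(UC)** A sample of size $O(t^{-2}\log(2/\delta))$ estimates $\mathcal L$ and $\mathcal U$ within $t$ uniformly over $\mathcal R$, with probability $1-\delta$.

To see (UC), write $f=\int_0^1\mathbb I[f\ge z]\,dz$. Each event $\{f\ge z\}$ is a half-line of scores in each group, and such events have VC dimension two. Applying (VC) within each $A_g$ handles $\mathcal U$. The same representation gives $\mathcal R$ Rademacher complexity $O(n^{-1/2})$, so Lipschitz contraction handles $\mathcal L$ (Bartlett and Mendelson 2002).

**Remark 2.3.** Without popularity, (UC) shows that $O(\alpha^{-2})$ samples suffice. If the conventional model is deterministic, the events $\{c\le f\}$ have VC dimension at most two, and $O(\alpha^{-2}+\varepsilon^{-2})$ samples suffice. For randomized models, these events shatter every finite subset of the diagonal $c=s>0$.

## 3 Learning Popularity from Samples

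**Theorem 3.1.** *For all sufficiently small $\alpha>0$ and all $\varepsilon\in(0,1)$,*
$$n^*(\alpha,\varepsilon)=\Theta\!\left(\frac1{\alpha^2}+\frac1{\sqrt\alpha\,\varepsilon^2}\right).$$
*In particular, $n^*(\varepsilon,\varepsilon)=\Theta(\varepsilon^{-5/2})$.*

Thus popularity adds only a constant factor to the sample cost of fairness exactly when $\varepsilon=\Omega(\alpha^{3/4})$. The theorem combines Theorems 3.3 and 3.4 with the routine $\Omega(\alpha^{-2})$ bound in Section A.2 of the Supplement, which covers the range $\varepsilon>\alpha^{3/4}$.

### 3.1 A Lower Bound for All Learners

In all our lower bounds, $y$ is an independent fair coin. The three fairness metrics then coincide, and
$$\mathcal L(f)=\tfrac{1-w}{2}+wD(f),\qquad\text{where } D(f)=\mathbb E|f-s|.$$
Put $a=\alpha/w$. A good rule satisfies $D(f)\le D(f^*)+a$ for every feasible $f^*\in\mathcal R$. We reduce from the following estimation problem, whose proof is in Section A.1.

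**Lemma 3.2.** *Let $K\ge64$ and $0<\theta\le\frac12$, and let $\sigma$ be uniform on $\{\pm1\}^K$. Given $\sigma$, draw $n\le K/(2500\theta^2)$ independent pairs $(I,Z)$, where $I$ is uniform on $[K]$ and $Z\in\{\pm1\}$ has conditional mean $\sigma_I\theta$. Every estimator $v\in[-1,1]^K$ satisfies $\Pr[\langle\sigma,v\rangle\ge K/2]<\frac12$.*

**Theorem 3.3.** *There is a constant $\kappa>0$ such that the following holds for sufficiently small $\alpha$, every $\varepsilon\le\alpha^{3/4}$, every $\beta$, and every $n\le\kappa\alpha^{-1/2}\varepsilon^{-2}$.*

*(a) For $\gamma=\frac12+2\varepsilon$, every learner fails with probability greater than $\frac12$ on some population with finitely many feature vectors.*

*(b) For $\gamma=\frac{15}{16}+2\varepsilon$, every learner with outputs in $\mathcal R$ fails with probability greater than $\frac12$ on some population with $s$ uniform on $[0,1]$.*

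*In both cases the given model $h_F$ is exactly fair.*

Part (b) shows that, for rank-preserving learners, the bound does not depend on tied scores.

*Proof.* Let $K=\lfloor1/(6\sqrt a)\rfloor\ge64$ and $\tau=1/(2K)$, so that $a<\tau^2/8$. Given $\sigma$, define $\chi_{2i}=\sigma_i$ and $\chi_{2i-1}=-\sigma_i$. Let $g$ be an independent fair coin, so that every rule ignoring $g$ is exactly fair.

In each construction, the learner's output will determine numbers $u_{b,g}\in[0,1]$ for $b\in[2K]$. Define $v_i=\frac12\sum_g(u_{2i,g}-u_{2i-1,g})\in[-1,1]$. Then
$$\sum_{b,g}\chi_bu_{b,g}=2\langle\sigma,v\rangle. \tag{1}$$
We show that a good output has $\langle\sigma,v\rangle\ge K/2$, with $\theta=\Theta(\varepsilon)$. Lemma 3.2 and averaging over $\sigma$ then prove the theorem.

**(a)** Let $\theta=4\varepsilon$, which is at most $1/(16K)$ for small $\alpha$. Turn $(I,Z)$ into the feature $b=2I$ if $Z=1$, and $b=2I-1$ otherwise. Set $s=(b-1)\tau$ and $c=b\tau$. The pair $(b,g)$ has mass $(1+\chi_b\theta)/(4K)$.

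Let $f^*=c$ where $\chi_b=1$, and $f^*=s$ elsewhere. This rule is rank-preserving, with popularity $(1+\theta)/2=\gamma$ and $D(f^*)=\tau\gamma$.

For a good rule $f$, let $u_{b,g}=\mathbb I[f(b,g)\ge b\tau]$. Every approving agent is shifted by at least $\tau$, so $D(f)\ge\tau\operatorname{pop}(f)$. If $\sum u_{b,g}\ge2K+1$, then
$$\operatorname{pop}(f)\ge\frac{(2K+1)(1-\theta)}{4K}\ge\gamma+\frac1{8K}.$$
This gives $D(f)\ge D(f^*)+\tau^2/4$, a contradiction. Hence $\sum u_{b,g}\le2K$, and (1) yields
$$\frac12+\frac\theta4=\gamma-\varepsilon\le\operatorname{pop}(f)\le\frac12+\frac{\theta\langle\sigma,v\rangle}{2K}.$$
So $\langle\sigma,v\rangle\ge K/2$.

**(b)** Let $\theta=32\varepsilon$, and call $[(b-1)\tau,b\tau)$ block $b$. Given $(I,Z)$, draw $s$ uniformly from blocks $2I-1$ and $2I$. Flag the agent if $s$ is in the first quarter of its block $b$ and $(-1)^bZ=1$. The features are $s$ and the flag. Flagged agents have $c=b\tau$, and all others have $c=0$. Thus $s$ is uniform, an agent in the first quarter of block $b$ is flagged with probability $(1+\chi_b\theta)/2$, and the flagged mass is $1/8$.

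Let $f^*=b\tau$ on blocks with $\chi_b=1$, and $f^*=s$ elsewhere. This rule is rank-preserving, with popularity $(15+\theta)/16=\gamma$ and $D(f^*)=4K\cdot\tau^2/8$.

For a good $f\in\mathcal R$, let $u_{b,g}$ be the fraction of the first quarter of block $b$ on which $f_g\ge b\tau$. If $u=u_{b,g}>0$, monotonicity forces $f_g\ge b\tau$ on the last $(3+u)/4$ of the block. The pair $(b,g)$ then contributes at least
$$\frac{\tau^2(3+u)^2}{64}\ge\frac{\tau^2(1+u)}8$$
to $D(f)$. If $J$ pairs have $u_{b,g}>0$, it follows that $J+\sum u_{b,g}<4K+1$. Since $J$ is an integer and $\sum u_{b,g}\le J$, we get $\sum u_{b,g}\le2K$. Therefore
$$\frac{15}{16}+\frac\theta{32}\le\operatorname{pop}(f)=\frac78+\frac\tau{16}\sum_{b,g}u_{b,g}(1+\chi_b\theta)\le\frac{15}{16}+\frac{\theta\langle\sigma,v\rangle}{16K},$$
and again $\langle\sigma,v\rangle\ge K/2$. □

### 3.2 Near-Miss Discounting

Approximating a monotone function within $\alpha$ takes about $1/\alpha$ steps, so uniform convergence on a grid costs $\alpha^{-1}\varepsilon^{-2}$ samples. To improve on this, we use uniform convergence only for a coarse upper envelope with about $\alpha^{-1/2}$ steps. An agent who approves of the envelope but not of the rule is a *near miss*. Each near miss counts as slightly more than one lost vote.

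**Cells.** Let $r\ge2$ be the least integer with $m:=r^6\ge22/(\pi\alpha)$. Put $K_j=r^{3+j}$ for $j=0,1,2,3$, so that $K_0=\sqrt m$ and $K_3=m$. From a first sample, compute the empirical $t/K_j$-quantiles of $s$ for $0<t<K_j$. The *level-$j$ cells* are these quantiles, as singletons, together with the intervals into which they cut $[0,1]$. There are fewer than $2K_j$ cells, and each level refines the previous one.

Let $\mathcal F\subset\mathcal R$ consist of the rules that are constant on level-3 cells within each group and take values in $\{0,1/m,\dots,1\}$.

**Runs.** A *level-$j$ run* of $f\in\mathcal F$ is a maximal set of pairs $(g,s)$ that share a group, a level-$j$ cell, and a value of $\lfloor K_jf_g(s)\rfloor$. By monotonicity, runs are intervals and there are at most $3K_j$ per group. Runs at level $j+1$ refine those at level $j$.

Let $f^j\in\mathcal F$ equal the maximum of $f$ on each level-$j$ run. Then $f=f^3\le f^2\le f^1\le f^0$. For $j=0,1,2$, define disjoint near-miss events and their weights by
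$$N_j(f)=\{f^{j+1}<c\le f^j\},\qquad \eta_j=\frac{K_j}{6m}.$$
On a second, independent sample, the *discounted popularity* is
$$V(f)=P_n[c\le f]-\sum_{j=0}^2\eta_jP_n(N_j(f)).$$

**Algorithm 1 (Near-Miss Discounting).** Build the cells from $n$ samples. On $n$ further samples, solve
$$\min_{f\in\mathcal F}\ \mathcal L_n(f)\quad\text{s.t.}\quad \mathcal U_n(f)\le\beta+\tfrac{3\alpha}4,\qquad V(f)\ge\gamma-\tfrac\varepsilon2. \tag{2}$$

**Theorem 3.4.** *There is a constant $C$ such that, for $\alpha,\varepsilon,\delta\in(0,1)$ and*
$$n\ge C\,(\alpha^{-2}+\alpha^{-1/2}\varepsilon^{-2})\log(2/\delta),$$
*Algorithm 1 returns an $(\alpha,\varepsilon)$-good rank-preserving rule with probability at least $1-\delta$. It runs in time polynomial in $n$.*

Call the cells *balanced* if every non-singleton level-$j$ cell has mass at most $2/K_j$, for each $j$. The main step is that any rule can recover its entire discount at cost $O(\alpha)$.

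**Lemma 3.5.** *If the cells are balanced, then for every $f^*\in\mathcal R$ and every second sample there is $f^+\in\mathcal F$ with*
$$f^+\ge f^*,\qquad \mathbb E[f^+-f^*]\le 11/m,\qquad V(f^+)\ge P_n[c\le f^*].$$

*Proof.* On each level-3 cell, replace $f^*_g$ by its supremum rounded up to a multiple of $1/m$. This gives $f\in\mathcal F$ with $f\ge f^*$. The oscillations of $f_g^*$ over the cells sum to at most one and vanish on singletons. Hence $\mathbb E[f-f^*]\le1/m+2\cdot2/m=5/m$.

To *fill* a level-$i$ run $R$, raise the rule on $R$ to its maximum on $R$. The result is still in $\mathcal F$, and its envelopes change as follows.

- For $j\le i$, the values $\lfloor K_jf\rfloor$ are unchanged. So are the level-$j$ runs and the envelope $f^j$.
- For $j>i$, the envelope $f^j$ is unchanged outside $R$ and equals $f^i$ on $R$.

Thus $N_j$ is unchanged for $j<i$, and loses its part in $R$ for $j\ge i$. Filling never creates a near miss.

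For each $j\le2$, select the $K_j^2/m=r^{2j}$ level-$j$ runs containing the most sample points of $N_j(f)$, or all runs if there are fewer. There are at most $6K_j$ runs, so the selected ones contain at least an $\eta_j$ fraction of these points.

Fill the selected runs in the order $j=2,1,0$, and call the result $f^+$. In this order, each selected run and its maximum are intact when it is filled, so all points of $N_j(f)$ in it approve of $f^+$. The events $N_j(f)$ are disjoint from each other and from $\{c\le f\}$. Therefore
$$P_n[c\le f^+]\ge P_n[c\le f]+\sum_j\eta_jP_n(N_j(f)).$$
Since $N_j(f^+)\subseteq N_j(f)$, we obtain $V(f^+)\ge P_n[c\le f]\ge P_n[c\le f^*]$.

Filling a run in a singleton cell changes nothing. Filling any other level-$j$ run raises mass at most $2/K_j$ by at most $1/K_j$. Each of the three levels therefore costs at most $(K_j^2/m)(2/K_j^2)=2/m$. □

The discount is also large enough to prevent overfitting.

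**Lemma 3.6.** *For $n$ as in Theorem 3.4, with probability at least $1-\delta/2$, every $f\in\mathcal F$ satisfies $\operatorname{pop}(f)\ge V(f)-\varepsilon/2$.*

Section B proves this lemma and completes the proof of Theorem 3.4.

### 3.3 A Stronger Lower Bound for $k$-QLS

The $k$-QLS method cuts $[0,1]$ at the empirical $\ell/k$-quantiles of $s$. We assign a boundary score to the first bin containing it. The method chooses one probability for each bin and group so as to minimize $\mathcal L_n$, subject to $\mathcal U_n\le\beta$ and $P_n[c\le f]\ge\gamma'$. We allow $\gamma'\ne\gamma$, since a designer might inflate the training target to offset overfitting.

**Theorem 3.7.** *Fix $w\in(\frac12,1]$ and $\beta\in(0,1]$. There is $\kappa>0$ and, for each $n$, a population and a target $\gamma$ with the following property. With probability tending to one as $n\to\infty$, simultaneously for all $k$ and $\gamma'$, no optimal solution of $k$-QLS is $(\kappa n^{-1/3},\kappa n^{-1/3})$-good.*

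The proof is in Section C. With few bins, $k$-QLS cannot stay close to the fair model. With many bins, it chooses whom to compensate according to sampling noise.

## 4 Conclusion

Against a randomized conventional model, popularity has a statistical cost that group fairness alone does not. For the rank-preserving benchmark and the $\ell_1$ objectives above, the optimal rate is $n^{-2/5}$, and it can be attained in polynomial time.

Our results concern rules deployed on new individuals. They do not limit DOS when the entire population is known in advance. The upper bound uses only that the loss is bounded and Lipschitz, so it also covers pure classification error and squared-distance regularization. The lower bounds use the $\ell_1$ term, and we leave the optimal rates for those other objectives open.

## References

Agarwal, A.; Beygelzimer, A.; Dudík, M.; Langford, J.; and Wallach, H. 2018. A reductions approach to fair classification. In *ICML*.

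Assouad, P. 1983. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296.

Bartlett, P. L.; and Mendelson, S. 2002. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3.

Chamon, L. F. O.; and Ribeiro, A. 2020. Probably approximately correct constrained learning. arXiv:2006.05487.

Cotter, A.; Gupta, M.; Jiang, H.; Srebro, N.; Sridharan, K.; Wang, S.; Woodworth, B.; and You, S. 2019. Training well-generalizing classifiers for fairness metrics and other data-dependent constraints. In *ICML*.

Estornell, A.; Das, S.; Juba, B.; and Vorobeychik, Y. 2023. Popularizing fairness: Group fairness and individual welfare. In *AAAI*.

Generali Lince, M.; Gaucher, S.; Vie, J.-J.; and Loiseau, P. 2026. Counterfactually fair regression via optimal transport. arXiv:2605.28251.

Goh, G.; Cotter, A.; Gupta, M.; and Friedlander, M. 2016. Satisfying real-world goals with dataset constraints. In *NeurIPS*.

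Kleinberg, R.; and Leighton, T. 2003. The value of knowing a demand curve. In *FOCS*.

Maurer, A.; and Pontil, M. 2009. Empirical Bernstein bounds and sample variance penalization. In *COLT*.

Talagrand, M. 1994. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22.

Woodworth, B.; Gunasekar, S.; Ohannessian, M. I.; and Srebro, N. 2017. Learning non-discriminatory predictors. In *COLT*.

Xian, R.; Yin, L.; and Zhao, H. 2023. Fair and optimal classification via post-processing. In *ICML*.

# Supplement

## A Lower Bounds for All Learners

### A.1 Proof of Lemma 3.2

Let $S_i$ be the sum of the observed $Z$'s with $I=i$. Given the data and the estimator's randomness, the signs $\sigma_i$ are independent, with means $\mu_i=\tanh(S_i\operatorname{artanh}\theta)$. In particular, $|\mu_i|\le2\theta|S_i|$.

Put $t=n\theta^2/K\le1/2500$. Since $\mathbb ES_i^2\le n/K+(n\theta/K)^2$, we have $\mathbb E|\mu_i|\le2\sqrt{t+t^2}\le1/16$. Markov's inequality gives
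$$\Pr\Big[\sum_i|\mu_i|\ge K/4\Big]\le\tfrac14.$$
Hoeffding's inequality, applied conditionally, gives $\Pr[\langle\sigma-\mu,v\rangle\ge K/4]\le e^{-K/32}$. These two probabilities sum to at most $\frac14+e^{-2}<\frac12$. □

### A.2 The $\Omega(\alpha^{-2})$ Term

This is the standard two-point argument. Let $\beta=0$, $c=0$, and $\theta=16a$, where $a=\alpha/w<1/64$. The groups have equal mass, and the only feature is $s$. Group 0 has $s=\frac12$. Group 1 has $s=\frac12+\frac Z4$, where $Z\in\{\pm1\}$ has mean $\sigma\theta$ for an unknown sign $\sigma$.

Shifting group 0 by $\sigma\theta/4$ is feasible and has $D=2a$. A good rule therefore has $D\le3a$.

Suppose a rule is good for both signs, and let $p_+,p_-$ be its two values in group 1. The two fairness conditions imply $\theta|p_+-p_-|\le2\alpha$, so $|p_+-p_-|\le\frac18$. Hence $|p_+-\frac34|+|p_--\frac14|\ge\frac38$. Each of these two scores has mass at least $\frac18$, so $D\ge\frac3{64}>3a$, a contradiction.

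A successful learner thus identifies $\sigma$ with probability at least $2/3$. The two populations have KL divergence $O(\theta^2)$, so Pinsker's inequality gives $n=\Omega(\alpha^{-2})$. □

## B Near-Miss Discounting

Since $m=r^6=O(1/\alpha)$, the hypothesis of Theorem 3.4 implies
$$n\ge C'(r^{12}+r^3\varepsilon^{-2})\log(2/\delta)\ge2C'r^{15/2}\varepsilon^{-1}\log(2/\delta), \tag{3}$$
where $C'$ can be made as large as needed.

### B.1 Proof of Lemma 3.6

Condition on the first sample, which fixes $\mathcal F$. We compare the two expressions
$$\operatorname{pop}(f)=P[c\le f^0]-\sum_jP(N_j(f)),$$
$$V(f)=P_n[c\le f^0]-\sum_j(1+\eta_j)P_n(N_j(f)).$$

**The coarse envelope.** The events $\{c\le f^0\}$ have VC dimension at most $12K_0$. To see this, consider a shattered set within one group. If $s\le s'$ and $c\ge c'$, approval of $(s,c)$ implies approval of $(s',c')$. The shattered points must therefore increase strictly in both coordinates when sorted by $s$. Each constant step of $f^0$ satisfies an initial segment of the points it spans. With at most $3K_0$ steps, it cannot satisfy exactly the odd-numbered points among $6K_0+1$.

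By (VC) and (3), all these events are estimated within $\varepsilon/8$, except with probability $\delta/8$.

**Near misses.** The event $N_j(f)$ is determined by $f^j$ and $f^{j+1}$. Each has at most $3K_{j+1}$ steps per group. A step is specified by its first level-3 cell and its value, with at most $2m$ choices for each. There are thus at most $(2m)^{24K_{j+1}}$ such events.

Let $t_j=24K_{j+1}\log(2m)+\log(8/\delta)$. By the lower-tail Chernoff bound and a union bound, except with probability $\delta/8$ each such event $N$ satisfies
$$P(N)-P_n(N)\le\sqrt{\frac{2P(N)t_j}{n}}\le\frac{\eta_j}{1+\eta_j}P(N)+\frac{(1+\eta_j)t_j}{2\eta_jn}.$$
Since $(1+\eta_j)^2\le2$, rearranging gives
$$P(N)\le(1+\eta_j)P_n(N)+\frac{t_j}{\eta_jn}.$$
Finally, $t_j/\eta_j\le144r^7\log(2r^6)+6r^3\log(8/\delta)$, which is at most $\varepsilon n/8$ by (3).

Summing the four errors and the four failure probabilities proves the lemma. □

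### B.2 Proof of Theorem 3.4

**Accuracy.** Fix a feasible $f^*\in\mathcal R$ with $\mathcal L(f^*)\le\mathrm{OPT}+\alpha/4$. The following four events hold together with probability at least $1-\delta$.

1. The cells are balanced, except with probability $\delta/8$. Indeed, a non-singleton level-$j$ cell has empirical mass at most $1/K_j$ in the first sample, and (VC) estimates all intervals within $1/m$.
2. $P_n[c\le f^*]\ge\gamma-\varepsilon/2$, except with probability $\delta/8$, by Hoeffding's inequality.
3. $|\mathcal L_n-\mathcal L|\le\alpha/8$ and $|\mathcal U_n-\mathcal U|\le\alpha/4$ on $\mathcal R$, except with probability $\delta/4$, by (UC).
4. The conclusion of Lemma 3.6 holds, except with probability $\delta/2$.

Take $f^+$ from Lemma 3.5. Passing from $f^*$ to $f^+$ increases each conditional mean by an amount between $0$ and $11/(\pi m)\le\alpha/2$. It increases the loss by at most $\alpha/2$. Hence $f^+$ is feasible for (2), and the output $\hat f$ satisfies
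$$\mathcal L(\hat f)\le\mathcal L(f^+)+\alpha/4\le\mathrm{OPT}+\alpha.$$
The constraints of (2), with events 3 and 4, give $\mathcal U(\hat f)\le\beta+\alpha$ and $\operatorname{pop}(\hat f)\ge\gamma-\varepsilon$.

**Running time.** We solve (2) by dynamic programming. In each group, scan the level-3 cells from right to left, choosing nonincreasing values. A state records:

- the current values of $f,f^2,f^1,f^0$;
- the contribution so far to $6mnV(f)$, an integer of absolute value at most $6mn$;
- the sum so far of $mf$ over sample points in $A_g$, an integer between $0$ and $mn$.

For each state, keep the least accumulated loss. The maximum of a run is the first value encountered in it, so the state and the next chosen value determine the next envelopes. They therefore determine all contributions of the next cell. There are polynomially many states and transitions. Trying every pair of final states, one for each group, solves (2) exactly. □

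## C Proof of Theorem 3.7

**The population.** Let $K=\lceil n^{1/3}\rceil$, $\theta=1/K$, and $\tau=\beta/3$. The group and label are independent fair coins.

Half of the population has $s$ uniform on $(2\tau,3\tau]$ and $c=0$. The other half has $s=s_b:=b\tau/(2K)$, with $b$ uniform on $[2K]$. Such an agent is flagged with probability $(1+\theta)/2$ if $b>K$, and $(1-\theta)/2$ otherwise. Flagged agents have $c=s_b+\tau$, and the rest have $c=0$. The features are $s$ and the flag.

Call a pair $(b,g)$ an *item*. It is *upper* if $b>K$ and *lower* otherwise. It is *served* if $f_g(s_b)\ge s_b+\tau$. Adding $\tau$ to the upper items and leaving all other agents unchanged is rank-preserving and exactly fair. This rule has $D=\tau/4$ and popularity
$$\gamma:=\frac34+\frac{1+\theta}8.$$
Let $\alpha=\varepsilon=\zeta w\tau\theta$, for a constant $\zeta\le1/192$ chosen below. It suffices to rule out $(\alpha,\varepsilon)$-good solutions, since we may then take $\kappa=\zeta w\tau/2$.

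**What a good solution must do.** Suppose $f$ is good and takes at most $k$ values per group. Let $u_+$ and $u_-$ be the fractions of upper and lower items served.

A uniform point of an interval of length $\tau$ lies within $t$ of one of $k$ given values with probability at most $2kt/\tau$. Its mean distance from those values is therefore at least $\tau/(4k)$. So the continuous half of the population contributes at least $\tau/(8k)$ to $D(f)$. The loss and popularity conditions now give
$$u_++u_-+\frac1{2k}\le1+4\zeta\theta,$$
$$u_++u_-+\theta(u_+-u_-)\ge1+\theta-8\zeta\theta.$$
Subtracting and dividing by $\theta$,
$$(1-u_+)+u_-+\frac K{2k}\le12\zeta. \tag{4}$$
In particular, $k\ge8K$.

With probability tending to one, every $s_b$ has empirical mass at least $1/(8K)$, and some training score exceeds $2\tau$. On this event, for all $k\ge8K$, each $s_b$ is a quantile and its bin contains no other training score. The probabilities of different items are then separate variables of the program.

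**Sampling noise.** Suppose an item has $n_0$ training examples with label 0 and $n_1$ with label 1. Since $w>\frac12$, its contribution to $n\mathcal L_n$ is minimized at $s_b$. Above $s_b$ it grows with slope $n_0+(2w-1)n_1$, which we call the item's *price*.

Let $\nu=n/(8K)$. The expected price is $w\nu$, and the expected number of flagged examples is $\nu(1\pm\theta)/2$. Call an item

- *dear* if its price exceeds $w\nu$ and it has at most $\nu/2$ flagged examples;
- *cheap* if its price is at most $w\nu$ and it has at least $\nu/2$ flagged examples.

Each item has four counts, indexed by flag and label. Their multinomial cell probabilities tend to zero while their means tend to infinity. By the multivariate central limit theorem, the eight standardized counts of any two items converge to independent normals. Moreover, $\theta\sqrt\nu\to1/\sqrt8$.

Consequently, the probability that an upper item is dear tends to a positive constant, and the covariance of these events for two upper items tends to zero. The same holds for lower items being cheap. Items of the same kind are exchangeable, so Chebyshev's inequality gives a constant $p_0>0$, depending only on $w$, with the following property. With probability tending to one, at least a $p_0$ fraction of upper items are dear and at least a $p_0$ fraction of lower items are cheap.

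Choose $\zeta$ with $12\zeta<p_0$. By (4), every good solution then serves some dear item and leaves some cheap item unserved.

**An improving exchange.** Suppose such a solution is optimal for $k$-QLS. Its values on training points lie in $[0,3\tau]$. Otherwise, truncating at $3\tau$ would strictly reduce $\mathcal L_n$, lose no approvals, and give $\mathcal U_n\le3\tau=\beta$.

Lower the dear item to its fair score, and raise the cheap item to its fair score plus $\tau$. The first change reduces $n\mathcal L_n$ by more than $\tau w\nu$, and the second increases it by at most $\tau w\nu$. Empirical popularity does not fall. All training values remain in $[0,3\tau]$, so the fairness constraint still holds. This contradicts optimality.

The sampling events used above depend on neither $k$ nor $\gamma'$, which completes the proof. □
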